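\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Divisive links and the origin of opinion fluctuations\\ under partial trust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the amplitude and the correlations of the stationary beliefs in the gossip model with stubborn agents of Acemoglu, Como, Fagnani, and Ozdaglar. We assume \emph{partial trust}: at every meeting, an agent retains at least a fixed positive share of her own belief. The network is a finite directed graph. We impose no reversibility or mixing condition, and no bound on the number of stubborn agents or on the centrality of any agent.

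For arbitrary meeting rates, we prove that fluctuations of nonvanishing size require a \emph{divisive link}, whose endpoints have substantially different expected beliefs. We then give a necessary and sufficient condition for such fluctuations, in terms of the finite sets of past meetings that have a substantial joint effect. The condition rests on a universal inequality: the chaos coefficients of a belief, of each fixed order, are $p$-integrable for $p>3/2$, uniformly over all networks. The exponent $3/2$ cannot be lowered.

When out-degrees are bounded and link weights are comparable, with in-degrees arbitrary, we prove that fluctuations are \emph{local}. Given the expected beliefs, each belief is approximately determined by recent meetings of nearby agents, and covariances decay polynomially with the distance to the nearest common source of influence, uniformly over all such networks. We determine the optimal exponent up to a universal factor, and asymptotically for small trust. If trust is also bounded away from zero, then the average opinion in such networks has nonvanishing swings if and only if a positive fraction of the population lies within bounded distance of a single divisive link.
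\end{abstract}

\section{Introduction}

Public opinion does not settle. Individuals change their minds, and entire electorates swing within a few years \cite{Kramer}. Which features of a social network allow the randomness of individual conversations to survive in a large society, instead of being averaged away?

Acemoglu, Como, Fagnani, and Ozdaglar \cite{ACFO} proposed a model in which this question can be posed precisely. \emph{Regular agents} meet their neighbors at random times and move part of the way towards their beliefs, while \emph{stubborn agents} never move. They proved that the beliefs converge in law to a stationary vector $X$, and that the stationary belief of any agent influenced by two disagreeing stubborn agents is non-degenerate. They also showed that in \emph{highly fluid} networks most agents have nearly the same expected belief, a form of \emph{homogeneous influence}.

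Non-degeneracy, however, says nothing about amplitude. Apart from a society with one regular agent, the explicit variance formulas and estimates of \cite{ACFO} concern the voter model, in which an agent discards her own belief at every meeting. The joint behavior of the beliefs in large societies was explicitly left open there, with the observation that homogeneous influence is compatible both with approximate consensus and with nearly uncorrelated fluctuations.

In this paper, we determine when fluctuations have nonvanishing size, and how far they propagate. We assume \emph{partial trust}, meaning that the weight placed on a neighbor at a meeting is at most some $\theta<1$, and we normalize beliefs to lie in $[0,1]$. Informally, we call a link \emph{divisive} if the expected beliefs of its endpoints differ by an amount that does not vanish as the society grows.

First, we show that, in every network and for all meeting rates, large fluctuations require a divisive link. The variance of any belief is at most $\theta/(4(1-\theta))$ times the largest gap in expected beliefs across a link. The precise inequality (Theorem \ref{thm:divisive}) is an equality on the line. Thus a society whose expected opinions vary gradually from one extreme to the other hardly fluctuates, in contrast with the voter model.

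Second, we give a necessary and sufficient condition for large fluctuations, again in every network. A variance is a sum of squared effects of finite sets of past meetings, which we call \emph{relays}. One might expect that many negligible effects could add up to a variance of order one, as in the central limit theorem. We prove that under partial trust this never happens. The effects of each order are $p$-integrable for all $p>3/2$, with bounds that do not depend on the network (Theorem \ref{thm:sparse}). Consequently, a variance vanishes if and only if the expected number of relays with a substantial effect vanishes (Theorem \ref{thm:criterion}).

Third, and this is our main result, we consider networks with \emph{bounded attention}. Here each agent listens to at most $\Delta$ others and link weights are comparable, but any number of agents may listen to her. Such networks may have agents of dominant influence and may take exponentially long to forget their initial beliefs. We prove that their fluctuations are nevertheless local (Theorem \ref{thm:local}). If everybody at distance at least $\ell$ from an agent is frozen at her expected belief, the agent's stationary belief changes by at most $C\ell^{-\alpha}$ in mean square, where $C$ and $\alpha>0$ depend only on $\theta$ and $\Delta$. The same bound holds for the covariance of two agents with no common source at distance less than $\ell$. The best exponent in the covariance bound is within a universal factor of
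$$\min\left\{\frac14\,,\ \frac{\log(2/\theta-1)}{2\log\Delta}\right\}\,,$$
and is asymptotic to this value as $\theta\to0$. The decay fails without partial trust, and it fails without bounded attention.

Locality has two consequences for the questions above. If trust is also bounded away from zero, the average opinion has nonvanishing swings exactly when a positive fraction of the population is within bounded distance of one divisive link. Otherwise, two typical agents are asymptotically uncorrelated (Corollary \ref{cor:swings}). If in-degrees are bounded as well, the empirical distribution of beliefs is always asymptotically deterministic, and homogeneous influence is equivalent to approximate consensus (Corollary \ref{cor:consensus}).

Our starting point is the time reversal of \cite{DF}, together with the coupled Markov chains of \cite{ACFO}. Expressing a variance through collisions of such chains is a familiar device for averaging processes; see, e.g., \cite{FF}. The main new step is to control collisions by functions that have a corner where the values carried by the two chains agree, as in Tanaka's formula for Brownian local time. Combined with one-chain estimates, these two-chain estimates produce the exponent $3/2$. Bounded attention enters only afterwards, through a Green function bound on individual relays.

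The closest variance estimates that we know of concern the consensus value in the absence of stubborn agents. Frasca and Hendrickx \cite{FH} treat dynamics that preserve the average in expectation, and Berenbrink et al.\ \cite{Berenbrink} obtain refined estimates on undirected graphs. Elboim, Peres, and Peretz \cite{EPP} bound the variance for asynchronous DeGroot dynamics by the largest centrality of an agent, including on non-reversible networks with self-confidence. Theorem \ref{thm:divisive} follows the pattern, used in \cite{FH,EPP}, of charging variance to a bounded measure of disagreement. We use absolute rather than squared differences, and centrality then drops out of the bound. With stubborn agents, De Masi, Ferrari, and Gabrielli \cite{DFG} bound the covariances of a related model on the line. Como and Fagnani \cite{CF} study equilibrium profiles, and Xing and Johansson \cite{XJ} study expected and time-averaged opinions on random graphs. Fraiman, Lin, and Olvera-Cravioto \cite{FLO} obtain local approximations on directed random graphs, in a model where external signals make the dynamics a uniform contraction. No such contraction is available here.

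Our work is also related to noise sensitivity \cite{BKS}. The product form of the relay coefficients is the analogue of Tsirelson's formula \cite{Tsirelson} for coalescing walks on the integers. The relation between averaging flows and filtered coalescing flows goes back to Le Jan and Raimond \cite{LJR}. Amir, Angel, Baldasso, and Peretz \cite{AABP} prove that the consensus of the voter model with symmetric rates is noise sensitive, and observe that this can fail for asymmetric rates; see Remark \ref{rem:noise}.

The paper proceeds as follows. Section \ref{sec:model} recalls the model and the coupled chains. Section \ref{sec:divisive} bounds variances in terms of divisive links. Section \ref{sec:relays} proves the integrability theorem and the general criterion. Section \ref{sec:local} is devoted to locality, its consequences, and its sharpness. Section \ref{sec:conclusion} concludes.

\medskip
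\noindent{\bf Basic Notation and Terminology}
A directed link is written $e=(e^-,e^+)$, and $\nabla_eg:=g(e^+)-g(e^-)$ for a function $g$ on the nodes. We write $d(v,w)\in[0,\infty]$ for the length of a shortest directed path from $v$ to $w$, and $\mc B_\ell(v):=\{w:\,d(v,w)<\ell\}$ for integers $\ell\ge1$. The letters $\mu,\nu$ denote probability distributions on the nodes, regarded as row vectors. A node $v$ written in place of a distribution stands for the unit mass at $v$. For a vector $X$, we put $X_\mu:=\sum_v\mu_vX_v$. We use Dynkin's formula in the following form: if $Z$ is a finite Markov chain with rate matrix $K$, and $F_u(z)$ is Lipschitz in $u$, then
$$\E[F_t(Z(t))]-\E[F_0(Z(0))]=\int_0^t\E\big[(\partial_u+K)F_u(Z(u))\big]\de u\,.$$

\section{Belief evolution and coupled Markov chains}\label{sec:model}

The population is a finite set $\mc V=\mc A\cup\mc S$ of $n$ agents, regular and stubborn respectively. They are connected by a simple directed graph with link set $\mc E$. A link $e$ means that $e^-$ listens to $e^+$. A stubborn agent $s$ has no outgoing links and holds a constant belief $x_s$. After an affine change of scale, we assume that $x_s\in[0,1]$.

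Each link $e$ is activated by an independent Poisson clock of rate $r_e>0$. At such a \emph{meeting}, the belief $X_{e^-}$ is replaced by
$$(1-\theta_e)X_{e^-}+\theta_eX_{e^+}\,,$$
where $\theta_e\in(0,1]$ is the \emph{trust parameter}. We put $\theta^*:=\max_e\theta_e$ and $\theta_*:=\min_e\theta_e$. As in \cite{ACFO}, the following is in force throughout.

\begin{assumption}\label{ass:connected}
From every regular agent there is a directed path to some stubborn agent.
\end{assumption}

Call $q_e:=\theta_er_e$ the \emph{weight} of $e$. Define a transition rate matrix $Q$, and the associated transition probabilities, by
$$Qg(v):=\sum_{e:\,e^-=v}q_e\nabla_eg\,,\qquad P_t:=\exp(tQ)\,,\qquad p^\mu_t:=\mu P_t\,.$$
By \cite[Sections 3 and 4]{ACFO}, the beliefs converge in law, from any initial condition, to a stationary vector $X\in[0,1]^{\mc V}$. The vector of expected beliefs $h:=\E[X]$ is the unique solution of $Qh=0$ with $h(s)=x_s$ on $\mc S$.

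\begin{example}\label{ex:uniform}(\textbf{Uniform networks})
Let $\theta_e=\theta$ for all links, and let $q_e$ be the reciprocal of the out-degree of $e^-$. We call such a network \emph{uniform}. Up to the choice of the time unit, which does not affect the law of $X$, this includes the canonical construction of \cite{ACFO} on a simple undirected graph.
\end{example}

We construct $X$ by looking backwards from the present. A meeting is a pair $(e,t)$, where $t>0$ is its \emph{age}. Let $\mc F_t$ be generated by the meetings of age at most $t$. Let $A_e$ be the stochastic matrix of the update along $e$, so that $(A_e-I)g=\theta_e(\nabla_eg)\1_{\{e^-\}}$. Let $M_t$ be the product of the matrices of all meetings of age at most $t$, written from left to right in order of increasing age. Define
$$X^{(t)}:=M_th\,,\qquad m^\mu_t:=\mu M_t\,.$$
Thus $X^{(t)}$ is the present belief vector of a society that held the beliefs $h$ a time $t$ ago. By \cite[Section 3]{ACFO}, $X^{(t)}$ converges almost surely to a vector with the stationary law. From now on $X$ denotes this limit.

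Let a particle $V$ start with distribution $\mu$. At each meeting $(e,t)$ that finds it at $e^-$, it crosses $e$ with probability $\theta_e$. Let $V'$ start independently with distribution $\nu$, and use the same meetings but independent coin tosses. Given the meetings, $V(t)$ and $V'(t)$ are independent, with laws $m^\mu_t$ and $m^\nu_t$. Each particle is a Markov chain with rate matrix $Q$, absorbed in $\mc S$, and $X_\mu=\E[h(V(\infty))\,|\,\mc F_\infty]$.

The pair $(V,V')$ is the coupled Markov chain of \cite[Section 4]{ACFO}, and we denote its rate matrix by $K$. While apart, the particles move independently. When both are at $e^-$, they cross $e$ together at rate $\theta_eq_e$, and each crosses alone at rate $(1-\theta_e)q_e$. Their \emph{collision probabilities} are
$$c^{\mu\nu}_t(w):=\P(V(t)=V'(t)=w)=\E\big[m^\mu_t(w)\,m^\nu_t(w)\big]\,.$$

\begin{lemma}\label{lem:isometry}
For all $\mu,\nu$ and $T\ge0$,
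\begin{equation}\label{eq:isometry}
\E\Big[\big(X_\mu-X^{(T)}_\mu\big)\big(X_\nu-X^{(T)}_\nu\big)\Big]=\int_T^\infty\sum_e\theta_eq_e\,c^{\mu\nu}_t(e^-)(\nabla_eh)^2\de t\,.
\end{equation}
For $T=0$, the left-hand side is $\Cov[X_\mu,X_\nu]$. Moreover,
\begin{equation}\label{eq:onechain}
\int_0^\infty\sum_eq_e\,p^\mu_t(e^-)(\nabla_eh)^2\de t\le\frac14\,.
\end{equation}
\end{lemma}
\begin{proof}
At a meeting $(e,t)$, the process $X^{(t)}_\mu=m^\mu_th$ jumps by $\theta_em^\mu_{t^-}(e^-)\nabla_eh$. Its drift is $m^\mu_tQh=0$. Hence it is a bounded martingale, and it is the integral of these jumps against the compensated Poisson clocks. The isometry for such integrals gives (\ref{eq:isometry}), because $r_e\theta_e^2=\theta_eq_e$.

Similarly, $h(V(t))$ is a martingale, and the left-hand side of (\ref{eq:onechain}) is its expected quadratic variation. This equals the mean of the conditional variance of $h(V(\infty))\in[0,1]$ given $V(0)$, which is at most $1/4$.
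\end{proof}

\section{Divisive links and belief variances}\label{sec:divisive}

Estimate (\ref{eq:onechain}) involves one chain and the square of $\nabla_eh$. Under partial trust there is a companion estimate, which involves two chains and the first power of $|\nabla_eh|$.

\begin{lemma}\label{lem:tanaka}
For every $\mu$,
$$\int_0^\infty\sum_e(1-\theta_e)q_e\,c^{\mu\mu}_t(e^-)|\nabla_eh|\de t\le\E\big[X_\mu(1-X_\mu)\big]\,.$$
\end{lemma}
\begin{proof}
Let $F(v,v'):=|h(v)-h(v')|$. Since $Qh=0$ and the absolute value is convex, $KF(v,v')\ge0$ for $v\ne v'$. On the diagonal, joint jumps do not change $F$, so that
$$KF(v,v)=2\sum_{e:\,e^-=v}(1-\theta_e)q_e|\nabla_eh|\,.$$
By Dynkin's formula, twice the integral in the claim is at most $\E|Y-Y'|$, where $Y:=h(V(\infty))$ and $Y':=h(V'(\infty))$. On $[0,1]^2$ one has $|y-y'|\le y+y'-2yy'$. Given the meetings, $Y$ and $Y'$ are independent with mean $X_\mu$. Hence $\E|Y-Y'|\le2\E[X_\mu(1-X_\mu)]$.
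\end{proof}

\begin{theorem}\label{thm:divisive}
Let Assumption \ref{ass:connected} hold, let $\theta^*<1$, and put
$$\kappa:=\max_e\frac{\theta_e}{1-\theta_e}\,|\nabla_eh|\,.$$
Then, for every $\mu$, and in particular for every single agent,
\begin{equation}\label{eq:divisive}
\Var[X_\mu]\le\frac{\kappa}{1+\kappa}\,\E[X_\mu]\big(1-\E[X_\mu]\big)\,.
\end{equation}
\end{theorem}
\begin{proof}
One has $\theta_e(\nabla_eh)^2\le\kappa(1-\theta_e)|\nabla_eh|$ for every link. Lemmas \ref{lem:isometry} and \ref{lem:tanaka} therefore give
$$\Var[X_\mu]\le\kappa\,\E[X_\mu(1-X_\mu)]=\kappa\,\E[X_\mu]\big(1-\E[X_\mu]\big)-\kappa\Var[X_\mu]\,.\qedhere$$
\end{proof}

\begin{example}\label{ex:line}(\textbf{Line})
Consider the uniform network on $\{0,1,\dots,L\}$ in which agents $0$ and $L$ are stubborn, with beliefs $0$ and $1$, and every other agent listens to her two neighbors. Then $h(v)=v/L$. In the proof of Lemma \ref{lem:tanaka}, $KF$ vanishes off the diagonal, and $Y,Y'\in\{0,1\}$. Hence, when $\mu$ is a unit mass, every inequality above is an equality:
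$$\Var[X_v]=\frac{\theta}{\theta+(1-\theta)L}\cdot\frac vL\Big(1-\frac vL\Big)\,.$$
Thus (\ref{eq:divisive}) is sharp. The formula agrees with the two cases computed in \cite{ACFO}, namely $L=2$ and $\theta=1$. The variance at the center is of order one for $\theta=1$, and of order $1/L$ for each fixed $\theta<1$.
\end{example}

\section{Relays of meetings and a criterion for fluctuations}\label{sec:relays}

A divisive link is necessary for large fluctuations, but it is not sufficient, since the randomness created there may be averaged out before it reaches a given agent. We now describe how this randomness is transmitted.

\begin{definition}
A \emph{relay} of order $k\ge1$ is a sequence $\xi=((e_1,t_1),\dots,(e_k,t_k))$ of links and ages with $0<t_1<\dots<t_k$. Its \emph{coefficient} is
\begin{equation}\label{eq:coefficient}
f_\mu(\xi):=p^\mu_{t_1}(e_1^-)\left(\prod_{i=1}^{k-1}\nabla_{e_i}P_{t_{i+1}-t_i}(\,\cdot\,,e_{i+1}^-)\right)\nabla_{e_k}h\,.
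\end{equation}
Its \emph{effect} is $J_\mu(\xi):=\theta(\xi)f_\mu(\xi)$, where $\theta(\xi):=\prod_i\theta_{e_i}$. We integrate over the set $\mc R_k$ of relays of order $k$ by
$$\int_{\mc R_k}g(\xi)\de\xi:=\sum_{e_1,\dots,e_k}q_{e_1}\cdots q_{e_k}\int_{0<t_1<\dots<t_k}g(\xi)\de t_1\cdots\de t_k\,.$$
\end{definition}

Every factor in (\ref{eq:coefficient}) lies in $[-1,1]$, and $f_\mu$ depends on the rates and trust parameters only through $Q$. To interpret the effect, note that
$$J_\mu(\xi)=\mu P_{t_1}(A_{e_1}-I)P_{t_2-t_1}(A_{e_2}-I)\cdots(A_{e_k}-I)h\,.$$
For $k=1$, this is the change in the expectation of $X_\mu$ caused by inserting one extra meeting. In general, it is the $k$-th mixed difference of that expectation under insertion of the $k$ meetings. Up to normalization, the effects are thus the kernels of the Wiener--It\^o chaos expansion of $X_\mu$. We need only the following identity, which we prove directly.

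\begin{lemma}\label{lem:expansion}
For all $\mu,\nu$ and $T\ge0$,
\begin{equation}\label{eq:expansion}
\E\Big[\big(X_\mu-X^{(T)}_\mu\big)\big(X_\nu-X^{(T)}_\nu\big)\Big]=\sum_{k\ge1}\int_{\mc R_k}\1_{\{t_k>T\}}\,\theta(\xi)f_\mu(\xi)f_\nu(\xi)\de\xi\,,
\end{equation}
and the integrands are nonnegative. Moreover, $\int_{\mc R_k}f_\mu^2\de\xi\le1/4$ for every $k$.
\end{lemma}
\begin{proof}
Fix $t>0$ and $w\in\mc V$, and let
\begin{equation}\label{eq:H}
H_u:=P_{t-u}(\,\cdot\,,w)\,,\qquad 0\le u\le t\,,
\end{equation}
so that $(\partial_u+Q)H_u=0$ and $H_t=\1_{\{w\}}$. For $F_u(v,v'):=H_u(v)H_u(v')$, the rates of the coupled chain give
$$(\partial_u+K)F_u(v,v')=\1_{\{v=v'\}}\sum_{e:\,e^-=v}\theta_eq_e(\nabla_eH_u)^2\,.$$
By Dynkin's formula,
$$c^{\mu\nu}_t(w)=p^\mu_t(w)p^\nu_t(w)+\int_0^t\sum_e\theta_eq_e\,c^{\mu\nu}_u(e^-)\big(\nabla_eP_{t-u}(\,\cdot\,,w)\big)^2\de u\,.$$
Iterate this identity. The remainder after $k$ steps is at most $(t\sum_eq_e)^k/k!$, which tends to zero. Substituting the resulting series of nonnegative terms in (\ref{eq:isometry}) gives (\ref{eq:expansion}).

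For the last claim, apply (\ref{eq:expansion}) with $T=0$ and $\nu=\mu$ to the network with the same weights and all trust parameters equal to $1$. The left-hand side is then the variance of a $[0,1]$-valued random variable.
\end{proof}

To go below the exponent $2$, we need weighted versions of (\ref{eq:onechain}) and of Lemma \ref{lem:tanaka} that can be iterated. Let $b_t$ denote the collision probabilities $c_t^{\mu\mu}$ of the auxiliary network with the same weights and all trust parameters equal to $1/2$. By Jensen's inequality and Lemma \ref{lem:tanaka},
\begin{equation}\label{eq:b}
p^\mu_t(w)^2\le b_t(w)\,,\qquad\int_0^\infty\sum_eq_e\,b_t(e^-)|\nabla_eh|\de t\le\frac12\,.
\end{equation}

\begin{lemma}\label{lem:weighted}
Let $0<\eps\le1/2$, let $H_u$ be as in (\ref{eq:H}), and put $\overline H_u(e):=\max\{H_u(e^-),H_u(e^+)\}$. Then
\begin{align}
\int_0^t\sum_eq_e\,p^\mu_u(e^-)\,(\nabla_eH_u)^2\,\overline H_u(e)^{\eps-1}\de u&\le\frac2\eps\,p^\mu_t(w)\,,\label{eq:w1}\\
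\int_0^t\sum_eq_e\,b_u(e^-)\,|\nabla_eH_u|\,\overline H_u(e)^{\eps+1}\de u&\le\frac2\eps\,b_t(w)\,,\label{eq:w2}
\end{align}
where terms with $\overline H_u(e)=0$ are read as zero.
\end{lemma}
\begin{proof}
For a link $e$, write $z=H_u(e^-)$ and $y=H_u(e^+)$. Recall that $\partial_uH_u(v)=-\sum_{e:\,e^-=v}q_e(y-z)$.

Between $y$ and $z$, the second derivative of $x\mapsto x^{1+\eps}$ is at least $\eps\max\{y,z\}^{\eps-1}$. Therefore
\begin{equation}\label{eq:bregman}
\begin{split}
(\partial_u+Q)H_u^{1+\eps}(v)&=\sum_{e:\,e^-=v}q_e\big(y^{1+\eps}-z^{1+\eps}-(1+\eps)z^\eps(y-z)\big)\\
&\ge\frac\eps2\sum_{e:\,e^-=v}q_e(y-z)^2\max\{y,z\}^{\eps-1}\,.
\end{split}
\end{equation}
Since $\E[H_t(V(t))^{1+\eps}]=p^\mu_t(w)$, Dynkin's formula gives (\ref{eq:w1}).

For (\ref{eq:w2}), let $K$ be the rate matrix of the coupled chain of the auxiliary network, and define
$$\psi(y,z):=\max\{yz^{1+\eps},\,y^{1+\eps}z\}\,,\qquad F_u(v,v'):=\psi\big(H_u(v),H_u(v')\big)\,.$$
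Thus $F=\max\{F^1,F^2\}$, where $F^1_u(v,v')=H_u(v)H_u(v')^{1+\eps}$ and $F^2_u(v,v')=F^1_u(v',v)$. Both $F^1$ and $F^2$ are continuously differentiable in $u$, so $F$ is Lipschitz in $u$.

Let $v\ne v'$. The particles then move independently, so (\ref{eq:bregman}) gives $(\partial_u+K)F^i_u(v,v')\ge0$ for $i=1,2$. Take $u\in(0,t)$ at which $F_u(v,v')$ is differentiable, and an index $i$ attaining the maximum. The nonnegative function $F-F^i$ vanishes at $(u,v,v')$, so $\partial_u(F-F^i)=0$ and $K(F-F^i)\ge0$ there. Hence $(\partial_u+K)F_u(v,v')\ge0$ for almost every $u$.

On the diagonal, $F_u(v,v)=H_u(v)^{2+\eps}$. Each of the three possible jumps along $e$ has rate $q_e/2$. Hence $(\partial_u+K)F_u(v,v)=\sum_{e:\,e^-=v}q_eD_e$, where
$$D_e=\tfrac12\big(y^{2+\eps}-z^{2+\eps}\big)+\big(\psi(y,z)-z^{2+\eps}\big)-(2+\eps)z^{1+\eps}(y-z)\,.$$
If $y\le z$, then $\psi(y,z)-z^{2+\eps}=z^{1+\eps}(y-z)$, while $y^{2+\eps}-z^{2+\eps}\ge(2+\eps)z^{1+\eps}(y-z)$ by convexity. Thus
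$$D_e\ge\tfrac\eps2\,z^{1+\eps}(z-y)\,.$$
If $y>z$, then
$$\psi(y,z)-z^{2+\eps}=z\big(y^{1+\eps}-z^{1+\eps}\big)\ge(1+\eps)z^{1+\eps}(y-z)\,,$$
and $y^{2+\eps}-z^{2+\eps}=y^{1+\eps}(y-z)+\psi(y,z)-z^{2+\eps}$. Thus
$$D_e\ge\tfrac12\big(y^{1+\eps}-(1-\eps)z^{1+\eps}\big)(y-z)\ge\tfrac\eps2\,y^{1+\eps}(y-z)\,.$$
In both cases $D_e\ge\frac\eps2|\nabla_eH_u|\overline H_u(e)^{1+\eps}$. Finally, $F_0\ge0$ and $F_t(v,v')=\1_{\{v=v'=w\}}$, so Dynkin's formula gives (\ref{eq:w2}).
\end{proof}

The next theorem is the main technical result of the paper.

\begin{theorem}\label{thm:sparse}
Let Assumption \ref{ass:connected} hold. Then, for every $\mu$, every $k\ge1$, and $0<\eps\le1/2$,
\begin{equation}\label{eq:sparse}
\int_{\mc R_k}|f_\mu(\xi)|^{3/2+\eps}\de\xi\le\frac12\Big(\frac2\eps\Big)^{k-1}\,.
\end{equation}
Consequently, for $0<\alpha<1/4$,
\begin{equation}\label{eq:interpolated}
\int_{\mc R_k}|f_\mu(\xi)|^{2-2\alpha}\de\xi\le\frac12\beta_\alpha^k\,,\qquad\beta_\alpha:=\Big(\frac8{1-4\alpha}\Big)^{8\alpha}\,.
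\end{equation}
\end{theorem}
\begin{proof}
Write $|f_\mu(\xi)|=g_0g_1\cdots g_k$, where $g_0,\dots,g_k$ are the absolute values of the successive factors in (\ref{eq:coefficient}). For $0<i<k$, let $\overline g_i\ge g_i$ be the larger of the two transition probabilities whose difference defines $g_i$. Put
$$U(\xi):=g_0\,g_k^2\prod_{0<i<k}g_i^2\,\overline g_i^{\,\eps-1}\,,\qquad W(\xi):=g_0^2\,g_k\prod_{0<i<k}g_i\,\overline g_i^{\,\eps+1}\,.$$
Integrate $U$ first over $(e_1,t_1)$. By (\ref{eq:w1}) with $(t,w)=(t_2,e_2^-)$, the factors that depend on $(e_1,t_1)$ contribute at most $(2/\eps)p^\mu_{t_2}(e_2^-)$. Repeat this for $(e_2,t_2),\dots,(e_{k-1},t_{k-1})$, and use (\ref{eq:onechain}) for $(e_k,t_k)$. For $W$, bound $g_0^2$ by $b_{t_1}(e_1^-)$, apply (\ref{eq:w2}) $k-1$ times in the same way, and finish with (\ref{eq:b}). This gives
$$\int_{\mc R_k}U\de\xi\le\frac14\Big(\frac2\eps\Big)^{k-1}\,,\qquad\int_{\mc R_k}W\de\xi\le\frac12\Big(\frac2\eps\Big)^{k-1}\,.$$
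Since $|f_\mu|\le\prod_{0<i<k}\overline g_i$, one has
$$\sqrt{UW}=|f_\mu|^{3/2}\prod_{0<i<k}\overline g_i^{\,\eps}\ge|f_\mu|^{3/2+\eps}\,,$$
and (\ref{eq:sparse}) follows from the Cauchy--Schwarz inequality.

For (\ref{eq:interpolated}), take $\eps=(1-4\alpha)/4$ and $\sigma=8\alpha/(1+4\alpha)\in(0,1)$, so that $2-2\alpha=\sigma(3/2+\eps)+2(1-\sigma)$. By H\"older's inequality, (\ref{eq:sparse}), and Lemma \ref{lem:expansion}, the integral is at most $\big(\frac12(2/\eps)^{k-1}\big)^\sigma(1/4)^{1-\sigma}$. This is at most $\frac12(2/\eps)^{8\alpha k}=\frac12\beta_\alpha^k$.
\end{proof}

Example \ref{ex:delayline} below shows that no uniform bound of this kind holds with an exponent smaller than $3/2$, even for $k=1$.

We can now characterize fluctuations in arbitrary networks. For $\delta>0$, let
$$N_\mu(\delta):=\sum_{k\ge1}\int_{\mc R_k}\1_{\{|J_\mu(\xi)|>\delta\}}\frac{\de\xi}{\theta(\xi)}\,.$$
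Since $q_e/\theta_e=r_e$, this is the expected number of finite sets of past meetings that form a relay whose effect exceeds $\delta$ in absolute value.

\begin{theorem}\label{thm:criterion}
Let Assumption \ref{ass:connected} hold, and let $\theta^*\le\theta<1$. Then, for every $\mu$ and $\delta>0$,
\begin{equation}\label{eq:criterion}
\delta^2N_\mu(\delta)\le\Var[X_\mu]\le N_\mu(\delta)+\frac{\delta^{(1-\theta)/20}}{1-\theta}\,.
\end{equation}
In particular, along any sequence of networks and distributions with $\theta$ fixed, $\Var[X_\mu]\to0$ if and only if $N_\mu(\delta)\to0$ for every $\delta>0$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:expansion}, $\Var[X_\mu]=\sum_k\int_{\mc R_k}J_\mu(\xi)^2\,\theta(\xi)^{-1}\de\xi$. Since $|J_\mu|\le1$, the relays with $|J_\mu|>\delta$ contribute between $\delta^2N_\mu(\delta)$ and $N_\mu(\delta)$. By (\ref{eq:interpolated}), the others contribute at most
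$$\delta^{2\alpha}\sum_{k\ge1}\int_{\mc R_k}\theta(\xi)^{1-2\alpha}|f_\mu(\xi)|^{2-2\alpha}\de\xi\le\frac{\delta^{2\alpha}}2\sum_{k\ge1}\big(\theta^{1-2\alpha}\beta_\alpha\big)^k\,.$$
Put $\eta:=1-\theta$ and $\alpha:=\eta/40$. Then $\log\beta_\alpha\le(\eta/5)\log9\le0.44\,\eta$, and $(1-2\alpha)\log\theta\le-0.95\,\eta$. The ratio of the geometric series is therefore at most $\exp(-\eta/2)$, and its sum is at most $2/\eta$. This proves (\ref{eq:criterion}). The last claim follows by passing to the limit along the sequence, and then letting $\delta\to0$.
\end{proof}

Partial trust is needed here. In Example \ref{ex:line} with $\theta=1$ and $L$ even, the central agent has variance $1/4$, although every effect is at most $1/L$.

Relays of order greater than one are also needed. Consider the uniform network in which $v$ listens to $L$ agents, each of whom listens to two stubborn agents with beliefs $0$ and $1$. All first-order effects on $X_v$ are at most $1/(2L)$. Yet two particles started at $v$ make both their jumps together with probability $(\theta/(2-\theta))^2$, so (\ref{eq:isometry}) gives $\Var[X_v]\ge\frac14(\theta/(2-\theta))^2$.

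\begin{remark}\label{rem:noise}
Consider the voter model with rates $q_e$. Perturb its history by keeping each meeting with probability $\theta\in(0,1)$ and adding independent meetings at rates $(1-\theta)q_e$. As in \cite{AABP}, the two dual walks form a Markov chain, and its rate matrix is our $K$ with constant trust $\theta$. Hence the covariance of the original and the perturbed stationary opinions equals $\Var[X_\mu]$ in the network with weights $q_e$ and trust $\theta$. Theorem \ref{thm:criterion} is therefore also a necessary and sufficient condition for noise sensitivity of the voter model with stubborn agents, for arbitrary asymmetric rates.
\end{remark}

\section{Locality of fluctuations in networks with bounded attention}\label{sec:local}

In this section, we restrict how many others an agent can listen to. We first state the locality theorem and its consequences, then present examples on its sharpness, and finally give the proofs.

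\subsection{Decay of correlations and aggregate swings}

\begin{assumption}\label{ass:attention}
For some $\theta<1$ and $\Delta\ge2$, and a suitable choice of the time unit,
$$\theta_e\le\theta\,,\qquad q_e\ge\frac1\Delta\,,\qquad\sum_{e':\,e'^-=a}q_{e'}\le1\,,\qquad\forall e\in\mc E\,,\ \forall a\in\mc A\,.$$
\end{assumption}

This holds for every uniform network with trust $\theta<1$ and out-degrees at most $\Delta$. It implies that out-degrees are at most $\Delta$, and places no restriction on in-degrees.

\begin{definition}
An exponent $\alpha\in(0,1/4)$ is \emph{admissible} if $\lambda:=\theta\,\Delta^{2\alpha}\beta_\alpha<1$. In this case we put $C:=2/(1-\lambda)$.
\end{definition}

Every sufficiently small $\alpha$ is admissible, since $\lambda\to\theta$ as $\alpha\to0$.

For an agent $v$ and an integer $\ell\ge1$, consider the network in which every agent $w\notin\mc B_\ell(v)$ is made stubborn, with belief $h(w)$. Let $\widehat X_{v,\ell}$ be the stationary belief of $v$ in this network, constructed from the same meetings as $X$. It depends only on the links leaving the agents of $\mc B_\ell(v)$, on their meetings, and on the values of $h$ within distance $\ell$ of $v$.

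\begin{theorem}\label{thm:local}
Let Assumptions \ref{ass:connected} and \ref{ass:attention} hold, and let $\alpha$ be admissible. Then, for all agents $v$, all $T>0$, and all integers $\ell\ge1$,
\begin{align}
\E\Big[\big(X_v-X_v^{(T)}\big)^2\Big]&\le C\,T^{-\alpha}\,,\label{eq:time}\\
\E\Big[\big(X_v-\widehat X_{v,\ell}\big)^2\Big]&\le C\,\ell^{-\alpha}\,.\label{eq:space}
\end{align}
Furthermore, if $\mc B_\ell(v)\cap\mc B_\ell(v')$ contains no regular agent, then
\begin{equation}\label{eq:cov}
0\le\Cov[X_v,X_{v'}]\le C\,\ell^{-\alpha}\,.
\end{equation}
\end{theorem}

The expected beliefs $h$ depend on the whole network. The theorem says that, up to a small error, this is the only way in which the distant parts of the network affect the joint law of any fixed number of beliefs. By (\ref{eq:time}), a society started at its expected beliefs brings each belief close to stationarity in a time independent of $n$.

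To describe the consequences for aggregate opinion, define the \emph{exposure} of $\mu$ at range $\ell$ by
$$\rho_\ell(\mu):=\max_e\ |\nabla_eh|\cdot\mu\big(\{v:\,d(v,e^-)<\ell\}\big)\,.$$
It is of order one exactly when a substantial part of $\mu$ lies within distance $\ell$ of a single divisive link.

\begin{corollary}\label{cor:swings}
Under the assumptions of Theorem \ref{thm:local}, for every $\mu$ and $\ell\ge1$,
\begin{equation}\label{eq:swings}
\frac{\theta_*}{(3\Delta)^{2\ell+2}}\,\rho_\ell(\mu)^2\le\Var[X_\mu]\le\ell\,\rho_\ell(\mu)+C\,\ell^{-\alpha}\,.
\end{equation}
Hence, along any sequence of networks with $\theta$ and $\Delta$ fixed and $\theta_*$ bounded away from zero, $\Var[X_\mu]\to0$ if and only if $\rho_\ell(\mu)\to0$ for every $\ell$.
\end{corollary}

For a single agent, the corollary says that she has nonvanishing fluctuations exactly when she is within bounded distance of a divisive link. For uniform $\mu$, it characterizes swings of the average opinion. In particular, an agent whom everybody follows does not make society swing unless there is a divisive link near her. For uniform $\mu$, the variance $\Var[X_\mu]$ is also the average of the nonnegative covariances $\Cov[X_v,X_{v'}]$, so the same condition decides whether two typical agents are asymptotically uncorrelated.

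We say that a sequence of networks has \emph{homogeneous influence} if $n^{-2}\sum_{v,v'}|h(v)-h(v')|\to0$. This is the first-moment part of the notion in \cite{ACFO}. We say that it has \emph{approximate consensus} if $n^{-2}\sum_{v,v'}\E|X_v-X_{v'}|\to0$.

\begin{corollary}\label{cor:consensus}
Consider networks with $n\ge2$ that satisfy the assumptions of Theorem \ref{thm:local}, with $\theta,\Delta,\alpha$ fixed. Suppose that every agent, regular or stubborn, has in-degree at most $\Delta$.
\begin{enumerate}
\item[(i)] There is $C'=C'(\theta,\Delta,\alpha)$ such that, for every $1$-Lipschitz $\varphi:[0,1]\to\R$,
$$\Var\Big[\frac1n\sum_v\varphi(X_v)\Big]\le C'(\log n)^{-\alpha}\,.$$
\item[(ii)] A sequence of such networks has homogeneous influence if and only if it has approximate consensus. In this case $n^{-1}\sum_v\Var[X_v]\to0$.
\end{enumerate}
\end{corollary}

The bound on in-degrees cannot be dropped from (ii). In the uniform network where all regular agents listen only to the same two disagreeing stubborn agents, influence is homogeneous, while the regular beliefs are independent and have a fixed non-degenerate law.

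\subsection{Examples of social networks with slowly decaying correlations}

Both examples are uniform networks, built in the same way. Start from a \emph{core} network with a distinguished regular agent $o$. Attach two directed paths of length $\ell$, disjoint except for their endpoint, leading from new agents $v$ and $v'$ to $o$. Then $\mc B_\ell(v)$ and $\mc B_\ell(v')$ are disjoint.

Let $w$ be a core agent. Given the meetings on the core links, the events $\{V(t)=w\}$ and $\{V'(t)=w\}$ are independent and equally likely. Hence $c_t^{vv'}(w)\ge p^v_t(w)^2$.

Let $\mc U$ be a set of regular core agents, and let $\gamma$ be the expected time spent in $\mc U$ by the chain started at $o$. Suppose that no starting point gives a larger expected time in $\mc U$, and that the expected absorption time from $o$ is at most $\zeta$. By Markov's inequality, the chain started at $o$ survives until time $2\zeta$ with probability at most $1/2$. It therefore spends an expected time at least $\gamma/2$ in $\mc U$ before time $2\zeta$. By Chebyshev's inequality, the chain started at $v$ reaches $o$ within $2\sqrt\ell$ of time $\ell$ with probability at least $3/4$. So it spends an expected time at least $3\gamma/8$ in $\mc U$ during a fixed interval of length $4\sqrt\ell+2\zeta$. The Cauchy--Schwarz inequality gives
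\begin{equation}\label{eq:delay}
\int_0^\infty\sum_{w\in\mc U}c_t^{vv'}(w)\de t\ge\frac{(3\gamma/8)^2}{|\mc U|\,(4\sqrt\ell+2\zeta)}\,.
\end{equation}

\begin{example}\label{ex:delayline}(\textbf{Line heard from a distance})
Let the core be the line of Example \ref{ex:line} on $\{0,\dots,2L\}$, let $o=L$, and let $\mc U$ consist of its $2L-1$ regular agents. Then $\gamma=\zeta=L^2$. For $\ell=L^4$, the right-hand side of (\ref{eq:delay}) is at least $L/100$. Since $|\nabla_eh|=1/(2L)$ on the core, (\ref{eq:isometry}) yields
\begin{equation}\label{eq:lower1}
\Cov[X_v,X_{v'}]\ge\frac{\theta}{400}\,\ell^{-1/4}\,.
\end{equation}

The same core shows that the exponent in Theorem \ref{thm:sparse} is sharp. We have $\int_0^{2L^2}\sum_{w\in\mc U}p^o_t(w)\de t\ge L^2/2$, and the domain of integration has measure at most $4L^3$. For $p\ge1$, Jensen's inequality gives
$$\int_{\mc R_1}|f_o|^p\de\xi\ge(2L)^{-p}\cdot4L^3\,(8L)^{-p}\,,$$
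which diverges with $L$ whenever $p<3/2$.
\end{example}

\begin{example}\label{ex:echo}(\textbf{Echo chamber})
Let $\Delta\ge2$ and $k\ge1$ be integers, and let $\theta\in(0,1]$. The regular core agents are $o=w_0,w_1,\dots,w_k$ and $y_1,\dots,y_{\Delta-1}$. For $i<k$, agent $w_i$ listens to $w_{i+1}$ and to all the $y_j$. Each $y_j$ listens only to $o$. Agent $w_k$ listens to two stubborn agents with beliefs $0$ and $1$. Thus $h=1/2$ at all regular agents.

The chain started at $o$ spends an expected time $\Delta^{k-i}$ at $w_i$, and $\Delta^k-1$ in total at the $y_j$. For $\mc U=\{o\}$ we may therefore take $\gamma=\Delta^k$ and $\zeta=3\Delta^k$. Put $\ell=\Delta^{2k}$ and $Z_i:=\int_0^\infty c_t^{vv'}(w_i)\de t$. Then (\ref{eq:delay}) gives $Z_0\ge\Delta^k/100$.

The coupled chain jumps from $(w_i,w_i)$ to $(w_{i+1},w_{i+1})$ at rate $\theta/\Delta$, and it leaves the latter state at total rate $2-\theta$. Hence $(2-\theta)Z_{i+1}\ge\theta Z_i/\Delta$, and (\ref{eq:isometry}) yields
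\begin{equation}\label{eq:lower2}
\Cov[X_v,X_{v'}]=\frac{\theta Z_k}4\ge\frac\theta{400}\Big(\frac\theta{2-\theta}\Big)^k=\frac\theta{400}\,\ell^{-\log(2/\theta-1)/(2\log\Delta)}\,.
\end{equation}
Taking $\theta=1$, $\Delta=2$, and $k\to\infty$ shows that covariances need not decay under full trust. Taking $k=1$ and $\Delta\to\infty$ shows that they need not decay when out-degrees are unbounded.
\end{example}

For $\theta\in(0,1)$ and an integer $\Delta\ge2$, let $\alpha^*(\theta,\Delta)$ be the supremum of the exponents for which (\ref{eq:cov}) holds, with some constant, in all uniform networks with trust $\theta$ and out-degrees at most $\Delta$.

\begin{proposition}\label{prop:exponent}
Let $\overline\alpha:=\min\{1/4,\ \log(2/\theta-1)/(2\log\Delta)\}$. Then
$$\overline\alpha/35\le\alpha^*(\theta,\Delta)\le\overline\alpha\,,$$
and $\alpha^*(\theta,\Delta)/\overline\alpha\to1$ as $\theta\to0$, uniformly in $\Delta$.
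\end{proposition}
\begin{proof}
The upper bound follows from (\ref{eq:lower1}) and (\ref{eq:lower2}). By Theorem \ref{thm:local}, every admissible exponent is a lower bound.

Let $\alpha=\overline\alpha/35$. Since $\alpha\le1/8$, one has $\beta_\alpha\le16^{8\alpha}\le\Delta^{32\alpha}$. Since $2/\theta-1\le\theta^{-2}$, one has $\Delta^{35\alpha}\le1/\theta$. Hence $\lambda\le\theta\Delta^{34\alpha}\le\theta^{1/35}<1$.

Now fix $\eps\in(0,1)$ and let $\alpha=(1-\eps)\overline\alpha$. Then $\Delta^{2\alpha}\le(2/\theta)^{1-\eps}$ and $\beta_\alpha\le(8/\eps)^2$. Hence $\lambda\le2\theta^\eps(8/\eps)^2$, which is less than $1$ for all small $\theta$, whatever the value of $\Delta$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:local} and its corollaries}

Throughout this subsection, Assumptions \ref{ass:connected} and \ref{ass:attention} hold. The idea is the following. A relay can keep a large coefficient over a long time or distance only by passing through an agent to whom the chain returns many times. The chain rarely returns to the tail of a divisive link. Passing from the first kind of agent to the second costs a proportionally small factor.

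For a regular agent $w$, let $G(v,w):=\int_0^\infty P_t(v,w)\de t$ and $G_w:=G(w,w)$. These are finite by Assumption \ref{ass:connected}, and $G(v,w)\le G_w$ by the strong Markov property.

\begin{lemma}\label{lem:green}
For all $v\in\mc V$, $w\in\mc A$, $e\in\mc E$, and $t\ge0$,
\begin{align}
P_t(v,w)&\le G_w\,\big(1+t+d(v,w)\big)^{-1/2}\,,\label{eq:g1}\\
G_{e^-}\,|\nabla_eP_t(\,\cdot\,,w)|&\le\Delta\,G_w\,,\label{eq:g2}\\
G_{e^-}\,|\nabla_eh|&\le\Delta\,.\label{eq:g3}
\end{align}
\end{lemma}
\begin{proof}
The matrix $R:=I+Q$ is stochastic. With $\omega_j:=\exp(-t)\,t^j/j!$,
\begin{equation}\label{eq:uniformization}
P_t(v,w)=\sum_{j\ge d(v,w)}\omega_jR^j(v,w)\,,\qquad G(v,w)=\sum_{j\ge0}R^j(v,w)\,.
\end{equation}
For $j\ge1$, the weight $\omega_j$ is largest at $t=j$, so $\omega_j\le(2\pi j)^{-1/2}$ by Stirling's bound. Since $t\omega_j=(j+1)\omega_{j+1}$,
$$(1+t+j)\,\omega_j^2=(j+1)\,\omega_j(\omega_j+\omega_{j+1})\le\frac{j+1}{\pi j}\le1\,.$$
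Also $(1+t)\omega_0^2\le1$. Substituting in (\ref{eq:uniformization}) proves (\ref{eq:g1}).

Put $a:=e^-$. By the Chapman--Kolmogorov equation,
$$G_w\ge\int_t^\infty P_u(a,w)\de u=\sum_{a'\in\mc A}G(a,a')P_t(a',w)\,.$$
The term $a'=a$ gives $G_aP_t(a,w)\le G_w$. If $e^+$ is regular, then $G(a,e^+)\ge G_aR(a,e^+)\ge G_a/\Delta$, so the term $a'=e^+$ gives $G_aP_t(e^+,w)\le\Delta G_w$. If $e^+$ is stubborn, then $P_t(e^+,w)=0$. This proves (\ref{eq:g2}).

Finally, let $\chi$ be the probability that the chain started at $e^+$ never visits $a$. Stopping the martingale $h(V(t))$ at the first visit to $a$ gives $|\nabla_eh|\le\chi$. The chain started at $a$ leaves $a$ for the last time through $e$ with probability $G_aq_e\chi$. Hence $G_a\chi\le1/q_e\le\Delta$, which proves (\ref{eq:g3}).
\end{proof}

\begin{lemma}\label{lem:pointwise}
For every agent $v$ and every relay $\xi$ of order $k$,
$$f_v(\xi)^2\le\frac{2\Delta^{2k}}{t_k+d(v,e_1^-)}\,.$$
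\end{lemma}
\begin{proof}
Write $|f_v(\xi)|=g_0g_1\cdots g_k$ as in the proof of Theorem \ref{thm:sparse}. Put $w_0:=v$, $t_0:=0$, $w_i:=e_i^-$ for $i\ge1$, and
$$\ell_j:=t_{j+1}-t_j+d(w_j,w_{j+1})\,,\qquad0\le j<k\,.$$
We may assume that $f_v(\xi)\ne0$, so that every $\ell_j$ is finite. For $j\ge1$ one has $1+d(e_j^+,w_{j+1})\ge d(w_j,w_{j+1})$. Hence (\ref{eq:g1}) gives
$$g_j\le G_{w_{j+1}}\ell_j^{-1/2}\,,\qquad0\le j<k\,.$$
Applying (\ref{eq:g2}) $k-j-1$ times, and then (\ref{eq:g3}), gives
$$G_{w_{j+1}}\,g_{j+1}\cdots g_k\le\Delta^{k-j}\,.$$
The factors $g_0,\dots,g_{j-1}$ are at most $1$. Therefore $\ell_jf_v(\xi)^2\le\Delta^{2(k-j)}$. Now sum over $j$, and use $\sum_j\ell_j\ge t_k+d(v,e_1^-)$ and $\sum_j\Delta^{-2j}\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
In (\ref{eq:expansion}), write $f_v^2=|f_v|^{2\alpha}|f_v|^{2-2\alpha}$. Bound the first factor by Lemma \ref{lem:pointwise}, and integrate the second by (\ref{eq:interpolated}). This gives
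\begin{equation}\label{eq:tail}
\E\Big[\big(X_v-X_v^{(T)}\big)^2\Big]\le\sum_{k\ge1}\theta^k\Big(\frac{2\Delta^{2k}}T\Big)^\alpha\frac{\beta_\alpha^k}2\le\frac\lambda{1-\lambda}\,(2T)^{-\alpha}\,,
\end{equation}
where we used $4^\alpha\le2$. This proves (\ref{eq:time}).

For (\ref{eq:cov}), let $\xi$ be any relay of order $k$. The regular agent $e_1^-$ is at distance at least $\ell$ from $v$ or from $v'$. By Lemma \ref{lem:pointwise}, $\min\{f_v^2,f_{v'}^2\}\le2\Delta^{2k}/\ell$ at $\xi$. For $0\le y\le z$ one has $yz\le y^{2\alpha}z^{2-2\alpha}$, so
$$0\le f_vf_{v'}\le\Big(\frac{2\Delta^{2k}}\ell\Big)^\alpha\Big(|f_v|^{2-2\alpha}+|f_{v'}|^{2-2\alpha}\Big)\,.$$
By (\ref{eq:expansion}) and (\ref{eq:interpolated}), $0\le\Cov[X_v,X_{v'}]\le2^\alpha\ell^{-\alpha}\lambda/(1-\lambda)\le C\ell^{-\alpha}$.

It remains to prove (\ref{eq:space}). Let $\tau$ be the first time at which $V$ leaves $\mc B_\ell(V(0))$. For any initial distribution $\mu$, put
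$$\widetilde m_t(w):=\P\big(V(t)=w,\ \tau\le t\,\big|\,\mc F_t\big)\le m^\mu_t(w)\,.$$
Leaving the ball takes at least $\ell$ jumps, and $V$ jumps at rate at most $1$. Chebyshev's inequality for a Poisson variable of mean $\ell/2$ thus gives $\P(\tau\le\ell/2)\le2/\ell$. By the strong Markov property at $\tau$ and (\ref{eq:onechain}),
\begin{equation}\label{eq:early}
\int_0^{\ell/2}\sum_eq_e\,\E[\widetilde m_t(e^-)](\nabla_eh)^2\de t\le\frac14\,\P(\tau\le\ell/2)\le\frac1{2\ell}\,.
\end{equation}

Now let $V(0)=v$. The network that defines $\widehat X_{v,\ell}$ satisfies Assumption \ref{ass:connected} and has the same expected beliefs $h$. Its particle is $V$ stopped at $\tau$. Consider the two martingales of Lemma \ref{lem:isometry} that converge to $X_v$ and to $\widehat X_{v,\ell}$. Their difference starts at zero, and it jumps by $\theta_e\widetilde m_{t^-}(e^-)\nabla_eh$ at a meeting $(e,t)$. Therefore
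$$\E\Big[\big(X_v-\widehat X_{v,\ell}\big)^2\Big]=\int_0^\infty\sum_e\theta_eq_e\,\E\big[\widetilde m_t(e^-)^2\big](\nabla_eh)^2\de t\,.$$
For $t\le\ell/2$, use $\widetilde m_t^2\le\widetilde m_t$ and (\ref{eq:early}). For $t>\ell/2$, use $\widetilde m_t\le m^v_t$, (\ref{eq:isometry}), and (\ref{eq:tail}). The total is at most
\begin{equation}\label{eq:total}
\frac1{2\ell}+\frac\lambda{1-\lambda}\,\ell^{-\alpha}\le C\ell^{-\alpha}\,,
\end{equation}
which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:swings}]
Split the integral (\ref{eq:isometry}) for $\Var[X_\mu]$ at $t=\ell/2$. The later part equals $\E[(X_\mu-X_\mu^{(\ell/2)})^2]$. By convexity and (\ref{eq:tail}), it is at most $\ell^{-\alpha}\lambda/(1-\lambda)$.

For the earlier part, note that a particle which is at $w$ before time $\tau$ must have started in $\{v:\,d(v,w)<\ell\}$. Its starting point is independent of the meetings. Hence
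$$m^\mu_t(w)^2\le m^\mu_t(w)\,\mu\big(\{v:\,d(v,w)<\ell\}\big)+\widetilde m_t(w)\,.$$
The first term contributes at most
$$\rho_\ell(\mu)\int_0^{\ell/2}\sum_eq_e\,p_t^\mu(e^-)\de t\le\frac\ell2\,\rho_\ell(\mu)\,,$$
and the second contributes at most $1/(2\ell)$ by (\ref{eq:early}). Together with (\ref{eq:total}), this proves the upper bound in (\ref{eq:swings}).

For the lower bound, let $e$ attain the maximum in $\rho_\ell(\mu)$. If $j:=d(v,e^-)<\ell$ and $t\in[\ell,\ell+1]$, then $t^j\ge j!$, and (\ref{eq:uniformization}) gives
$$P_t(v,e^-)\ge\omega_j\Delta^{-j}\ge3^{-\ell-1}\Delta^{1-\ell}\,.$$
Keep only the relays $(e,t)$ of order one with $t\in[\ell,\ell+1]$ in (\ref{eq:expansion}). They contribute at least $\theta_*\Delta^{-1}\big(3^{-\ell-1}\Delta^{1-\ell}\rho_\ell(\mu)\big)^2$, which gives the lower bound.

The last claim follows from (\ref{eq:swings}), by passing to the limit along the sequence with $\ell$ fixed, and then letting $\ell\to\infty$.
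\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:consensus}]
Every ball $\mc B_\ell(v)$ has at most $\Delta^\ell$ agents, and every agent belongs to at most $\Delta^\ell$ such balls.

(i) The variables $\widehat X_{v,\ell}$ and $\widehat X_{v',\ell}$ are independent when the two balls are disjoint. Hence the variance of $n^{-1}\sum_v\varphi(\widehat X_{v,\ell})$ is at most $\Delta^{2\ell}/n$. By (\ref{eq:space}),
$$\Var\Big[\frac1n\sum_v\varphi(X_v)\Big]\le\frac{2\Delta^{2\ell}}n+2C\ell^{-\alpha}\,.$$
Choosing $\ell=\lceil\log n/(4\log\Delta)\rceil$ proves the claim.

(ii) Approximate consensus implies homogeneous influence by Jensen's inequality. Conversely, let $\overline h:=n^{-1}\sum_vh(v)$. Homogeneous influence gives $n^{-1}\sum_w|h(w)-\overline h|\to0$. For every agent $v$, one has $\rho_\ell(v)\le2\sum_{w\in\mc B_{\ell+1}(v)}|h(w)-\overline h|$. Hence (\ref{eq:swings}) gives
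$$\frac1n\sum_v\Var[X_v]\le2\ell\Delta^{\ell+1}\cdot\frac1n\sum_w|h(w)-\overline h|+C\ell^{-\alpha}\,.$$
Passing to the limit along the sequence, and then letting $\ell\to\infty$, shows that the average variance vanishes. Approximate consensus follows from
$$\E|X_v-X_{v'}|\le|h(v)-h(v')|+\Var[X_v]^{1/2}+\Var[X_{v'}]^{1/2}\,.\qedhere$$
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Disagreeing stubborn agents make the beliefs of those they influence fluctuate forever. Under partial trust, we have identified when these fluctuations remain large in a large society. In every network, they require a divisive link, and they must be carried by finite sets of meetings with a substantial joint effect. In networks with bounded attention, they fade polynomially with distance and with age, whatever the mixing time and the centralities of the agents. When trust is also bounded away from zero, aggregate swings in such networks occur exactly when a positive fraction of the population is close to one divisive link.

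Our bounds on the optimal decay exponent match asymptotically as trust tends to zero, but only up to a universal factor in general. Its exact value for fixed $\theta$ and $\Delta$ remains open. In particular, we do not know whether it equals $1/4$ once trust is below a threshold depending on $\Delta$.

\end{document}
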